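# One Image Track Determines a Polynomial Twist on SE(3) up to Scale, with Exactly Two Exceptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order kinematic models describe a camera by a curve in $\mathrm{SE}_3$ whose body-frame velocity, or twist, is polynomial in time. We ask how much noise-free image data is needed to determine such a motion.

We prove that the calibrated image of one static point, on any time interval, determines the twist up to the scale of translation, among polynomial twists of all degrees. There are exactly two exceptions. In the first, the image is a rational function of time, as for a camera that does not rotate. In the second, the line of sight turns in a fixed plane through a polynomial angle, and the angular velocity is known up to a factor of two. The same track determines an unknown calibration, even one varying rationally in time, if and only if the image is not rational and the rotation axis is not fixed.

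For a calibrated camera and twists of degree at most $m-2$, we show that $3m-1$ frames, the last taken outside a countable set of times, determine almost every track up to scale. Any $3m-2$ frames leave an open set of tracks ambiguous. Finally, for $m\ge3$ and almost every motion, we find all ambiguities of the optical flow at fixed pixels with arbitrary known continuous depths.

**Keywords:** Ego-Motion · Higher-Order Kinematic Model · Observability · Minimal Problem · Self-Calibration · Differential Galois Theory

## 1 Introduction

### 1.1 Overview and Motivation

Recursive estimators of camera motion combine image measurements with a kinematic model. Berger et al. [1] derive a minimum energy filter on $\mathrm{SE}_3$ for a model of any order $m$, whose noise-free trajectories have a polynomial twist of degree at most $m-2$.

They also test how many pixels the filter needs [1, Sect. 6.2.2]. It fails with one pixel, and they attribute the larger errors below five pixels to non-uniqueness, with reference to the five-point algorithm [12]. Their Table 3 nevertheless reports errors of about $0.10$ with two pixels, against about $0.08$ with five.

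The five-point count concerns two views and makes no use of a motion model. This suggests a question: **how many observations does the model of order $m$ itself require?**

One might expect the number to grow with $m$. Polynomials approximate every continuous twist, and for unrestricted twists the image of one point says nothing about rotation. We show that a single point suffices at every order, apart from two explicit exceptions, even when the order is unknown. What grows with $m$ is the number of frames, by exactly three per order.

### 1.2 Related Work

Observability of rigid motion from a set of image features was studied by Soatto [14]. Martinelli [10] treats all six velocity components as unknown inputs and obtains observability up to scale from four features; with fewer features his results use velocity measurements. Ghosh and Loucks [5] identify time-invariant perspective systems, and Holt and Netravali [7] count solutions for uniform motions. We claim no novelty for generic uniqueness when the twist is constant. Truncated Taylor models of motion were used for monocular estimation by Broida and Chellappa [2].

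The closest recent results concern minimal problems for time-stamped tracks:

- Su et al. [17] recover the direction of a constant linear velocity from three observations of one point, given the rotation.
- Hruby and Pollefeys [8] also estimate a constant angular velocity. They replace the rotation by Taylor polynomials of low degree and verify by Gröbner bases that one point in four frames is a minimal problem.
- Errázuriz Muñoz et al. [3] use a camera centre and Cayley parameters of degree $d$. They find that one point seen $3d+1$ times by a rolling shutter is a minimal problem for $d\le5$.

These models differ from that of [1], whose rotations generally have no elementary closed form. The cited one-point results with unknown rotation give finitely many solutions for generic data in low degree. We obtain global uniqueness in every degree, with a complete list of exceptions. Sontag's theorem [15] says that $2r+1$ generic experiments are as informative as all experiments on an analytic model with $r$ parameters. It does not decide whether the parameters are identifiable.

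Classical self-calibration uses many point correspondences [11], and its ambiguity for a fixed rotation axis is known [16]. We show that under polynomial kinematics a single point has only one further degeneracy.

Our main tool is Picard–Vessiot theory [13], which has been applied to rotational kinematics in the study of integrability [4]. One step parallels the theorem of Harris and Sibuya [6] on reciprocals of solutions of linear equations. Another is a Goursat argument in the manner of Kolchin [9].

### 1.3 Contribution and Organization

The purpose of this paper is

- to classify all polynomial twists that explain the image of one point (Theorem 1);
- to decide exactly when that image also determines a time-varying calibration (Theorem 2);
- to find, for every order $m\ge2$, the number of frames needed for local and for global uniqueness of almost every track (Theorem 3);
- to classify, for nondegenerate motions, the ambiguities of the observation model of [1] with arbitrary continuous depths (Theorem 4).

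Section 2 fixes the model. Sections 3 to 5 contain the theorems and their proofs. The supporting lemmas are proved in the appendix.

### 1.4 Notation

| Symbol | Meaning |
|---|---|
| $E=(R,w)$ | rigid motion $z\mapsto Rz+w$, also written as a $4\times4$ matrix |
| $[\omega]$ | matrix of $z\mapsto\omega\times z$ |
| $\pi(z)=(z_1/z_3,\,z_2/z_3)$ | perspective projection |
| $e_1,e_2,e_3$ | standard basis of $\mathbb R^3$ |
| $I$ | a nonempty open time interval |
| $\mathbb R(t)$, $\mathbb K=\mathbb C(t)$ | fields of rational functions of time |
| $\operatorname{trdeg}$ | transcendence degree |

A *similarity* is an affine map whose linear part is a nonzero multiple of an orthogonal matrix. "Almost every" refers to Lebesgue measure.

## 2 Kinematic Model and Observations

### 2.1 State Model of Order $m$

A *polynomial motion* is a curve $E=(R,w)$ in $\mathrm{SE}_3$ satisfying

$$
\dot E=EV,\qquad V=\begin{pmatrix}[\omega]&\nu\\0&0\end{pmatrix},\qquad \omega,\nu\in\mathbb R[t]^3. \tag{1}
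$$

It has *order* $m\ge2$ if its twist $(\omega,\nu)$ has degree at most $m-2$. These are the noise-free trajectories of [1, Sect. 3.4], where the state consists of $E$, the twist and its derivatives. We say that $\omega$ has a *fixed axis* if $\omega\times a\equiv0$ for a constant unit vector $a$.

By Gronwall's inequality, the entries of $E$ and $E^{-1}$ extend to entire functions of finite order. We will often use the following fact.

**(L)** A rational entire function is a polynomial, and it is constant if it is bounded on $\mathbb R$. In particular, let $R,\tilde R$ belong to polynomial motions and let $C,e$ be constant. If $\tilde R^\top CR$ or $R^\top e$ is rational, then it is constant.

### 2.2 Observations and Tracks

Let $\ell_k\in\mathbb R^3$ be the $k$-th pixel, with third coordinate one, and let $d_k(t)>0$ be its depth. The observations of [1] are

$$
y_k(t)=\pi(x_k(t)),\qquad x_k(t)=E(t)^{-1}g_k(t),\qquad g_k(t)=d_k(t)\ell_k. \tag{2}
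$$

The running cost of the minimum energy filter vanishes precisely on motions of the chosen order that satisfy (2).

We postpone varying depths to Section 5. For a constant scene point $g$, the camera coordinates $x=E^{-1}g=R^\top(g-w)$ satisfy

$$
\dot x=-\omega\times x-\nu. \tag{3}
$$

A *track* is a triple $(x,\omega,\nu)$ with polynomial twist and a real solution $x\not\equiv0$ of (3). Every track arises from some $E$ and $g$. It is *visible* on $I$ if $x_3>0$ there, and its *image* is $y=\pi(x)$.

An *explanation* of $y$ is any track, of any order, that is visible on $I$ and has image $y$. The tracks $(sx,\omega,s\nu)$ with $s>0$ are always explanations.

A second ambiguity comes from the inscribed angle theorem, which also underlies the danger circle of planar resection. Take orthonormal vectors $u_1,u_2$ and a nonconstant real polynomial $\varphi$, and set

$$
b=\cos\varphi\,u_1+\sin\varphi\,u_2,\qquad \omega_0=-\dot\varphi\,u_1\times u_2. \tag{4}
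$$

For $s>0$ and $0\ne p\in\operatorname{span}(u_1,u_2)$, both

$$
(sb,\ \omega_0,\ 0)\qquad\text{and}\qquad\bigl(2(p\cdot b)b,\ 2\omega_0,\ 2p\times\omega_0\bigr) \tag{5}
$$

are tracks. To check the second, identify the plane with $\mathbb C$. Then $b=e^{i\varphi}$ and $2(p\cdot b)b=p+\bar pe^{2i\varphi}$.

In the first track the camera turns on the spot. In the second the point runs, at twice the angular rate, along a circle through the camera centre. We call curves $x$ of the second kind *inscribed*.

## 3 Uniqueness from a Single Track

### 3.1 Classification of All Explanations

**Theorem 1.** *Let $(x,\omega,\nu)$ be a track of order $m$, visible on $I$, with image $y$. Exactly one of the following holds.*

**(a)** *The image $y$ is rational in $t$; equivalently, $x$ is polynomial. Then every $\tilde\omega\in\mathbb R[t]^3$ occurs in an explanation. Infinitely many, including $\tilde\omega=0$, occur in explanations of order $m$.*

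**(b)** *The image is $y=\pi(b)$ with $b$ as in (4), where we take $b_3>0$ on $I$. Then the explanations are precisely the visible tracks in (5), and both angular velocities occur.*

**(c)** *The explanations are precisely $(sx,\omega,s\nu)$ with $s>0$.*

**Remark 1.** In case (c), two scalar functions determine the depth and all six components of the twist, up to one constant. For merely analytic twists this is false: one may choose $\omega$ and the depth freely and solve (3) for $\nu$.

The proof uses two lemmas. The first describes the linear relations along a track.

**Lemma 1.** *Let $(x,\omega,\nu)$ be a track with $x$ not polynomial, and put*

$$
W(x)=\{c\in\mathbb R(t)^3:\ c\cdot x\in\mathbb R(t)\}.
$$

*If $\omega$ has a fixed axis $a$, then $W(x)=\mathbb R(t)a$. Otherwise $W(x)=0$.*

The second is the main step. It shows that the ratio of depths in two explanations is rational.

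**Lemma 2.** *Let $x,\tilde x$ belong to tracks, and suppose that neither is polynomial or inscribed. If $\tilde x\times Hx\equiv0$ for some $H\in\mathrm{GL}_3(\mathbb R(t))$, then $\tilde x=\lambda Hx$ with $\lambda\in\mathbb R(t)$.*

*Proof of Theorem 1.* If $y$ is rational, then $W(x)$ contains the independent vectors $e_1-y_1e_3$ and $e_2-y_2e_3$. By Lemma 1, $x$ is polynomial. The converse is clear.

Suppose that $x$ is polynomial of degree $k$. Then $(x,\tilde\omega,-\dot x-\tilde\omega\times x)$ is an explanation for every $\tilde\omega$. Comparing degrees in $x\cdot\dot x=-\nu\cdot x$ gives

$$
k\le m-1. \tag{6}
$$

This explanation therefore has order $m$ whenever $\tilde\omega$ is a constant multiple of the leading coefficient of $x$. This proves the assertions in (a).

Next let $x$ be any non-polynomial track, and let $(\tilde x,\tilde\omega,\tilde\nu)$ be a track with $\tilde x=\lambda x$ and $\lambda\in\mathbb R(t)$. We claim that

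$$
\lambda\text{ is constant},\qquad\tilde\omega=\omega,\qquad\tilde\nu=\lambda\nu. \tag{7}
$$

With $\delta=\tilde\omega-\omega$, equation (3) gives

$$
\bigl(\dot\lambda\,\mathrm{Id}+\lambda[\delta]\bigr)x=\lambda\nu-\tilde\nu.
$$

The rows of this matrix lie in $W(x)$, so its rank is at most one. Its determinant is $\dot\lambda(\dot\lambda^2+\lambda^2|\delta|^2)$, which forces $\dot\lambda=0$. A nonzero matrix $[\delta]$ has rank two, so $\delta=0$. This proves (7).

Suppose that $y=\pi(b)$. The curve $b$ is not polynomial, so $y$ is not rational and no explanation is polynomial. Nor is $b$ inscribed, since it never passes through the origin. By Lemma 2 and (7), every explanation that is not inscribed equals $(sb,\omega_0,0)$.

An inscribed explanation is parallel to $b$, so it has the form $2(p\cdot b)b$. Its twist is the one in (5), by (7) with $\lambda=1$. A visible example is obtained by taking for $p$ the projection of $e_3$ onto the plane of $b$. This proves the assertions in (b).

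For any other image, no explanation is polynomial or inscribed. Lemma 2 and (7) then give (c). ∎

### 3.2 Generalization to Unknown Calibration

A *calibration* is an upper triangular matrix $M(t)$ with entries in $\mathbb R(t)$ and $M_{33}=1$, which has no poles and a positive diagonal on $I$. All five intrinsic parameters may thus vary in time. The observed image is $\pi(Mx)$.

**Theorem 2.** *Let $(x,\omega,\nu)$ be visible on $I$ and let $M$ be a calibration. Among all calibrations and all visible tracks of all orders, the image $\pi(Mx)$ determines $M$ if and only if $x$ is not polynomial and $\omega$ has no fixed axis. In that case it also determines the track up to scale.*

*Proof.* Assume the two conditions, so that $W(x)=0$. Let $\pi(\tilde M\tilde x)=\pi(Mx)$ and put $H=\tilde M^{-1}M$.

A polynomial or inscribed curve is orthogonal to a nonzero rational vector. Since $W(x)=0$ and $\tilde x$ is parallel to $Hx$, neither $x$ nor $\tilde x$ is of this kind. Lemma 2 gives $\tilde x=Bx$, where $B=\lambda H$ is rational and $\lambda>0$ on $I$.

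By (3), the rows of $\dot B+[\tilde\omega]B-B[\omega]$ lie in $W(x)$, so this matrix vanishes. Equivalently, $\tilde RBR^\top$ is constant. By (L), $B$ is constant, and hence $[\tilde\omega]B=B[\omega]$.

It follows that $B^\top B$ commutes with every $[\omega(t)]$. If $B^\top B$ were not scalar, it would have a one-dimensional eigenspace, which would be a fixed axis. So $B$ is a multiple of an orthogonal matrix. It is also triangular with positive diagonal, so $B=s\,\mathrm{Id}$. As $H_{33}=1$, we obtain $\tilde M=M$, and (7) finishes this direction.

Conversely, let $a$ be a fixed axis, or any unit vector if $x$ is polynomial. Then $(\mathrm{Id}+aa^\top)x$ belongs to a track. Factor $\mathrm{Id}+aa^\top=QU$ with $Q\in\mathrm{SO}_3$ and $U$ upper triangular with positive diagonal. The matrix $U$ is not scalar. The rotated curve $\tilde x=Ux$ belongs to a visible track, and it gives the same image under the calibration $\tilde M=U_{33}MU^{-1}\ne M$. ∎

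## 4 Determination of the Number of Frames

We return to a calibrated camera. Fix $m\ge2$ and distinct times $t_1,\dots,t_N$. Let $\Theta$ be the set of tracks of order $m$, with the scale fixed by $x_3(t_1)=1$. The values $x_1(t_1),x_2(t_1)$ and the coefficients of the twist identify $\Theta$ with $\mathbb R^{6m-4}$.

Let $\Theta_+$ be the open subset on which all $x_3(t_j)>0$, and consider the analytic map

$$
\Phi:\Theta_+\to\mathbb R^{2N},\qquad\Phi(\theta)=\bigl(y(t_1),\dots,y(t_N)\bigr).
$$

The *solution set* of $\theta$ is $\Phi^{-1}(\Phi(\theta))$.

**Theorem 3.** *The following hold for every choice of the distinct times $t_j$.*

**(a)** *If $N<3m-2$, the solution set of almost every $\theta\in\Theta_+$ contains a curve.*

**(b)** *If $N=3m-2$, then for almost every $\theta\in\Theta_+$ the differential of $\Phi$ is invertible at every solution, so the solution set is discrete. For a nonempty open set of $\theta$ there is more than one solution.*

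**(c)** *If $N=3m-2$, there is a countable set $Z\subset\mathbb R$ with the following property. For each $\tau\notin Z$, almost every $\theta\in\Theta_+$ with $x_3(\tau)>0$ is determined in $\Theta_+$ by $\Phi(\theta)$ and $y(\tau)$.*

**Remark 2.** The orders $2$, $3$ and $4$ thus need $5$, $8$ and $11$ frames for almost-everywhere uniqueness. Some restriction on $\tau$ is unavoidable. For $m=2$ and equally spaced frames, one can add a full turn about the screw axis between consecutive frames.

The proof uses the two tracks in (5). The first is a regular point of $\Phi$, and the second shows that the extra frame is needed.

*Proof.* (a) Outside a null set, the rank of $d\Phi$ is locally constant and less than $6m-4$. The constant rank theorem applies.

(b) The model is invariant under affine changes of time. We may therefore assume that $t_1=0$ and that all $t_j$ lie in $(-\pi/2,\pi/2)$. Consider

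$$
\theta_0=(b,-e_2,0),\qquad b=(\sin t,\,0,\,\cos t).
$$

A tangent vector at $\theta_0$ consists of polynomial vectors $\alpha,\beta$ of degree at most $m-2$ and a solution of

$$
\dot\xi=e_2\times\xi+\alpha\times b+\beta,\qquad\xi_3(0)=0.
$$

It lies in the kernel of $d\Phi$ exactly when each $\xi(t_j)$ is parallel to $b(t_j)$. This means that $f_1=\xi\cdot e_2$ and $f_2=\xi\cdot\dot b$ vanish at every $t_j$. Direct differentiation gives

$$
\dot f_1=\beta_2-\alpha_1\cos t+\alpha_3\sin t,\qquad
\dot f_2=\alpha_2+\beta_1\cos t-\beta_3\sin t. \tag{8}
$$

With $D=d/dt$, both functions are annihilated by $D^m(D^2+1)^{m-1}$.

On our interval $D^2+1=(D-\tan t)(D+\tan t)$. The operator is therefore a product of $3m-2$ real first-order factors. By Rolle's theorem, $(D+h)f$ vanishes between any two zeros of $f$. By induction, a nonzero solution has at most $3m-3$ zeros.

Hence $f_1=f_2=0$. The functions $1,\cos t,\sin t$ are independent over $\mathbb R[t]$, so (8) gives $\alpha=\beta=0$. Also $\xi(0)=0$, so $\xi=0$. Thus $d\Phi(\theta_0)$ is invertible.

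After multiplication by powers of the $x_3(t_j)$, the function $\det d\Phi$ is analytic on all of $\Theta$. Its zero set is therefore null. Let $\Theta^*\subset\Theta_+$ be the open set on which

$$
\det d\Phi\ne0,\qquad x^{(m)}(0)\ne0,\qquad\det(x,\dot x,\ddot x)(0)\ne0.
$$

The last two conditions are polynomial in $\theta$, and both hold for $x=(\sin t,\cos t,1)$. So $\Theta^*$ has full measure in $\Theta_+$.

The map $\Phi$ sends null sets to null sets. Preimages of null sets are also null, because $\Phi$ is a local diffeomorphism almost everywhere. Consequently, for almost every $\theta$ the whole solution set lies in $\Theta^*$. This proves the first assertion.

Let $\theta_1\in\Theta_+$ be the inscribed track with $x=(\cos t)\,b$. Then $\theta_1\ne\theta_0$ and $\Phi(\theta_1)=\Phi(\theta_0)$. A small neighbourhood of $\theta_0$ is mapped onto a neighbourhood of this value. Every $\theta$ sufficiently close to $\theta_1$ therefore has a second solution near $\theta_0$.

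(c) The set

$$
\mathcal X=\{(\theta,\tilde\theta)\in\Theta^*\times\Theta^*:\ \theta\ne\tilde\theta,\ \Phi(\theta)=\Phi(\tilde\theta)\}
$$

is an analytic manifold with at most countably many components. Its first projection is a local diffeomorphism.

Choose one pair in each component. By (6) and the definition of $\Theta^*$, its tracks are neither polynomial nor contained in a plane through the origin. Theorem 1(c), applied near $t_1$, shows that $x\times\tilde x\not\equiv0$. Let $Z$ be the union of the real zero sets of these countably many entire functions.

For $\tau\notin Z$, the analytic map $(\theta,\tilde\theta)\mapsto x(\tau)\times\tilde x(\tau)$ does not vanish identically on any component of $\mathcal X$. Its zero set is null, and so is the first projection of that set. Since almost every solution set lies in $\Theta^*$, the claim follows. ∎

## 5 Determination of the Number of Pixels

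We now treat the full observation model (2). The depths are known but arbitrary, so $x_k$ need not satisfy (3).

Call a polynomial motion *nondegenerate* if $\omega$ has no fixed axis and $E^{-1}c$ is not polynomial for any $c\in\mathbb R^3$. Lemma 3 below shows that almost every motion of order $m\ge3$ is nondegenerate.

Fix distinct pixels $\ell_1,\dots,\ell_n$ and continuous depths $d_k:I\to(0,\infty)$. All motions compared are required to keep the points $x_k$ visible on $I$. We call the data *planar* if there are a constant unit vector $a$ and a polynomial $\rho$ with

$$
a\cdot x_k(t)=\rho(t)\qquad\text{for all }k\text{ and all }t\in I. \tag{9}
$$

**Theorem 4.** *Let $E$ be nondegenerate. A polynomial motion $\tilde E$, of any order, gives the same observations (2) on $I$ if and only if*

$$
\tilde E(t)^{-1}=F(t)\,E(t)^{-1}S, \tag{10}
$$

*where $S$ is a constant similarity fixing every $g_k(t)$, and one of the following holds.*

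1. *$F$ is a dilation $z\mapsto sz$ with constant $s>0$.*
2. *No depth is constant, and $F(t)$ is the reflection in a plane $\{a\cdot z=\rho(t)\}$ satisfying (9).*

*The pair $(F,S)$ is unique.*

**Corollary 1.** *Let $E$ be nondegenerate. Among polynomial motions of all orders:*

1. *One pixel never determines $E$. If the data are not planar, it determines $\omega$, and it determines $\nu$ up to scale. If in addition the depth is not constant, it determines the scale.*
2. *Two pixels determine $E$, and hence the full state, if and only if the data are not planar and at least one depth is not constant.*
3. *Three non-collinear pixels always determine $E$.*

**Remark 3.** The threshold between one and two pixels is consistent with the experiment in [1, Table 3], although that experiment uses noisy data.

We need two further lemmas.

**Lemma 3.** *For $m\ge3$, almost every motion of order $m$ is nondegenerate. The differential Galois group of a nondegenerate motion (Appendix A) is $\mathrm{SE}_3(\mathbb C)$.*

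**Lemma 4.** *Let $E$ be nondegenerate, and let a polynomial motion $\tilde E$ give the same observation at one pixel $\ell$ with nonconstant continuous depth. Then (10) holds with an isometry $S$ fixing $\mathbb R\ell$ pointwise. The map $F$ is the identity or the reflection in a plane satisfying (9) for this pixel.*

*Proof of Theorem 4.* If (10) holds, then $\tilde x_k=Fx_k$ equals $sx_k$ or $x_k$, so the observations agree.

For the converse, consider first a single pixel. If its depth is not constant, apply Lemma 4. If it is constant, then $W(x)=0$ by Lemma 1, so Theorem 1(c) applies. It gives $\tilde x=Fx$ and $\tilde V=FVF^{-1}$ for a dilation $F$. Then $S=EF^{-1}\tilde E^{-1}$ has derivative zero and fixes $g$.

Now suppose that $(F,S)$ and $(F',S')$ both satisfy (10). Then $E^{-1}SS'^{-1}E=F^{-1}F'$ is rational, and so it is fixed by the Galois group. By Lemma 3, $SS'^{-1}$ commutes with all of $\mathrm{SE}_3(\mathbb C)$. It is therefore the identity. Thus the pair is unique, and all pixels yield the same pair. ∎

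*Proof of Corollary 1.* Whenever the product (10) is a rigid motion, its twist $FVF^{-1}-\dot FF^{-1}$ is polynomial.

For one pixel, we may take $F=\mathrm{Id}$ and any rotation $S$ about $\mathbb R\ell_1$. If the data are not planar, $F$ must be a dilation. If the depth also varies, $S$ fixes a line pointwise, so $s=1$.

For two pixels under the stated conditions, $S$ preserves orientation and fixes a line and a point off that line. Hence $S=\mathrm{Id}$ and $\tilde E=E$. If both depths are constant, a rotation about the line through $g_1,g_2$ gives another solution. For planar data, another solution comes from the reflection $F$ and the reflection $S$ in $\operatorname{span}(\ell_1,\ell_2)$.

For three non-collinear pixels, the first alternative gives $S=\mathrm{Id}$, since $S$ preserves orientation and fixes three non-collinear points. In the second, $S$ would reverse orientation and fix three independent lines pointwise, which is impossible. ∎

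## 6 Limitations

All results concern exact polynomial twists and noise-free observations. They give no bound on sensitivity to noise, which may be severe on short intervals, and they do not prove convergence of any filter. The discrete solution sets in Theorem 3(b) can be infinite, as Remark 2 shows.

Theorem 4 excludes motions with a fixed axis, and hence all motions of order two. For constant depth at one pixel, these motions are covered by Theorem 1.

## 7 Conclusion & Future Work

Under polynomial kinematics, one image track determines the twist up to scale unless it is rational or subject to the inscribed angle ambiguity. The order of the model affects only the number of frames required. For nondegenerate motions with known varying depths, two pixels determine the whole state unless the data are planar.

Natural next steps are quantitative stability in terms of the order and the length of the interval, and the exact number of frames needed for self-calibration.

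## Appendix A. The Galois Group of Polynomial Motions

Let $E,\tilde E$ be polynomial motions. The matrix $Y=\operatorname{diag}(E^{-1},\tilde E^{-1})$ has determinant one and solves $\dot Y=-\operatorname{diag}(V,\tilde V)Y$. Let $T$ be the $\mathbb K$-algebra generated by its entries. Let $L$ be the fraction field of $T$, inside the field of meromorphic functions on $\mathbb C$.

The constants of $L$ are $\mathbb C$, so $T$ and $L$ are the Picard–Vessiot ring and field of the system. We use two standard results [13, Sects. 1.3–1.4].

**(G1)** The differential automorphisms of $L/\mathbb K$ act by $E^{-1}\mapsto E^{-1}C$ and $\tilde E^{-1}\mapsto\tilde E^{-1}\tilde C$. The pairs $(C,\tilde C)$ form an algebraic subgroup $G\subset\mathrm{SE}_3(\mathbb C)^2$ with fixed field $\mathbb K$. The subgroup fixing an intermediate differential field $L'$ has dimension $\operatorname{trdeg}(L/L')$. The first projection $G_E$ of $G$ is the Galois group of $\mathbb K(E)/\mathbb K$, and $\dim G_E=\operatorname{trdeg}(\mathbb K(E)/\mathbb K)$.

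**(G2)** The scheme $\operatorname{Spec}T$ is a $G$-torsor. Explicitly, the substitution $Y\mapsto Y\operatorname{diag}(C,\tilde C)$ gives an isomorphism $L\otimes_{\mathbb K}T\cong L\otimes_{\mathbb C}\mathbb C[G]$. In particular, $T$ is smooth and hence a normal Noetherian domain.

Two further properties hold in our setting.

**(G3)** *The groups $G$ and $G_E$ are connected, and their Lie algebras are spanned by real matrices.*

An algebraic function that is meromorphic on $\mathbb C$ is rational. So $\mathbb K$ is algebraically closed in $L$, which gives connectedness. The involution $\iota f(t)=\overline{f(\bar t)}$ fixes $Y$, preserves $\mathbb K$ and commutes with differentiation. For $\sigma\in G$, the automorphism $\iota\sigma\iota$ has the complex conjugate matrix. Thus $G$ is stable under conjugation.

**(G4)** *If $G_E$ fixes a point $c\in\mathbb R^3$, then $E^{-1}c$ is polynomial. If its linear parts fix a real unit vector $e$, then $a=R^\top e$ is constant and is a fixed axis.*

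Both expressions are invariant and hence rational. Apply (L) and the identity $\dot a=-\omega\times a$.

## Appendix B. Proofs

### Proof of Lemma 1

Write $W=W(x)$ and $\nabla c=\dot c+\omega\times c$. By (3),

$$
\tfrac{d}{dt}(c\cdot x)=(\nabla c)\cdot x-c\cdot\nu.
$$

Hence $W$ is stable under $\nabla$, and any fixed axis belongs to $W$. The operator $\nabla$ is compatible with the scalar product, so $W^\perp$ is stable too.

Over $\mathbb R(t)$ we have $W\cap W^\perp=0$. The orthogonal projector $\Pi$ onto $W$ is therefore a rational matrix commuting with $\nabla$. This says that $R\Pi R^\top$ is constant, and by (L) so is $\Pi$. Thus $W$ is spanned by a constant subspace $W_0\subset\mathbb R^3$ that is invariant under every $[\omega(t)]$.

As $x$ is not polynomial, $W_0\ne\mathbb R^3$. If $W_0\ne0$, then $W_0$ or $W_0^\perp$ is an invariant line, and hence a fixed axis. Since every fixed axis lies in $W_0$, that line is $W_0$. ∎

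### Proof of Lemma 2

Write $x=E^{-1}g$ and $\tilde x=\tilde E^{-1}\tilde g$, and use the notation of Appendix A. We have $\tilde x=\lambda Hx$ for a nonzero $\lambda\in L$ that is real on the real axis.

*Step 1: No prime of height one in $T$ contains all coordinates of $x$.*

Suppose that one does. Let $O=G_Eg$ be the orbit of $g$. Extend scalars to an algebraic closure of $L$. By (G2), the zero set of $x$ in $\operatorname{Spec}T$ becomes

$$
\{(C,\tilde C)\in G:\ E^{-1}Cg=0\}=\{(C,\tilde C)\in G:\ Cg=w\}.
$$

This set is either empty or a coset of the stabilizer of $g$, of codimension $\dim O$. By our supposition it is nonempty and $\dim O\le1$. In particular, $w(t)$ lies in the Zariski closure $\overline O$ for all $t$.

If $\dim O=0$, then $x$ is polynomial by (G3) and (G4). So $\overline O$ is an irreducible curve. By (G3), there is a real $\eta$ in the Lie algebra of $G_E$ for which $s\mapsto\exp(s\eta)g$ is not constant. This path lies in $O$ and traces a line, a circle or a helix. A helix meets a plane through its axis infinitely often without lying in it, so it is contained in no irreducible algebraic curve. Therefore $\overline O$ is the complexification of a real line or circle.

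Let $e$ be a real unit vector along the line, or normal to the circle. The linear parts of $G_E$ send $e$ to $\pm e$, and by connectedness they fix it. By (G4), $a=R^\top e$ is a constant fixed axis. By (3), $a\cdot x$ is polynomial.

In the case of a line, the Galois group changes $x$ only by multiples of $a$. Then $a\times x$ is rational, so $x$ is polynomial. This is excluded.

In the case of a circle, $G_E$ fixes its centre $c$, so $p=R^\top(c-w)$ is polynomial. Since $w(t)$ lies on the circle, $p$ is orthogonal to $a$ and $|p|$ equals the radius. Hence $p$ is constant. The vector $x-p=R^\top(g-c)$ has the same length and is also orthogonal to $a$. It rotates about $a$ with the polynomial angular velocity $-\omega$, which is nonzero because $x$ is not polynomial.

In a complex coordinate on $a^\perp$, this says that $x=p+\bar pe^{2i\varphi}$ with $\varphi$ a nonconstant real polynomial. So $x$ is inscribed, which is excluded as well.

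*Step 2: $\lambda$ is a unit of $T$.*

Step 1 applies equally to $\tilde x$. Its conclusion also holds for $Hx$, because $H\in\mathrm{GL}_3(T)$. For the valuation $v$ of any prime of height one, we thus have

$$
\min_iv(\tilde x_i)=0=\min_iv\bigl((Hx)_i\bigr).
$$

Hence $v(\lambda)=0$. Since $T$ is normal, both $\lambda$ and $1/\lambda$ lie in $T$.

*Step 3: $\lambda$ is rational.*

Every element of $T$ is an entire function of finite order divided by a polynomial. So $\lambda$ has finitely many zeros and poles, and Hadamard's factorization theorem gives $\lambda=re^P$ with $r$ rational and $P$ polynomial. As $\lambda$ is real on $\mathbb R$, both can be chosen real.

Tracks grow at most polynomially on $\mathbb R$, since $|\dot w|=|\nu|$. The matrices $H$ and $H^{-1}$ also grow at most polynomially as $t\to+\infty$. If $P$ were not constant, one of the two tracks would therefore decay exponentially. Say it is $x$. Then

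$$
\int_t^{t+1}\nu\,ds=x(t)-x(t+1)-\int_t^{t+1}\omega\times x\,ds\longrightarrow0.
$$

This forces the polynomial $\nu$ to vanish. By (3), $|x|$ is then constant, and so $x\equiv0$. This contradiction shows that $P$ is constant. ∎

### Proof of Lemma 3

For $m\ge3$, almost every $\omega$ has degree exactly $m-2$ and no fixed axis. Fix such an $\omega$. Consider the vector space of polynomial curves $x$ for which $\dot x+\omega\times x$ has degree at most $m-2$.

By (6), its elements have degree at most $m-1$. If an element has positive degree, its leading coefficient is parallel to that of $\omega$. The space thus has dimension at most $3+(m-1)$, which is less than $3(m-1)$. So the $\nu$ for which (3) has a polynomial solution form a proper subspace. Fubini's theorem gives the first claim.

Now let $E$ be nondegenerate. By (G3), the Lie algebra of $G_E$ is the complexification of a subalgebra $\mathfrak h\subset\mathfrak{se}_3$. A proper subalgebra of $\mathfrak{so}_3$ annihilates a real unit vector, so by (G4) the algebra $\mathfrak h$ projects onto $\mathfrak{so}_3$.

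The translations in $\mathfrak h$ then form a rotation-invariant subspace, which is $0$ or $\mathbb R^3$. If it is $0$, Whitehead's lemma $H^1(\mathfrak{so}_3,\mathbb R^3)=0$ shows that $\mathfrak h$ fixes a point. By (G4), this contradicts nondegeneracy. Hence $\mathfrak h=\mathfrak{se}_3$. ∎

### Proof of Lemma 4

By Lemma 3 and (G1), the fields $\mathbb K(E)$ and $\mathbb K(R)$ have transcendence degrees $6$ and $3$ over $\mathbb K$. Any polynomial equation over $\mathbb K$ satisfied by $E$ therefore holds identically on $\mathrm{SE}_3$. We call this property *genericity*.

*Step 1: Reduction to an analytic depth.*

The vector $E^{-1}(X\ell)\times\tilde E^{-1}(X\ell)$ is a polynomial of degree at most two in $X$, with entire coefficients. It vanishes at $X=d(t)$ for $t\in I$.

If this polynomial is nonzero, its continuous root $d$ is analytic outside a locally finite set. Hence $d$ is analytic and nonconstant on some subinterval $I'$. If the polynomial is zero, we temporarily replace $d$ by $d(t_0)+t-t_0$ on a small interval $I'$ around some $t_0\in I$.

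In both cases $x=E^{-1}(d\ell)$ and $\tilde x=\tilde E^{-1}(d\ell)$ satisfy $\tilde x=\mu x$ on $I'$, with $\mu>0$ analytic. We work in the field of functions meromorphic near $I'$, which contains $L$, $d$ and $\mu$.

*Step 2: The factorization (10).*

Since $w=d\ell-\mu^{-1}R\tilde x$, we have $L\subset\mathbb K(R,\tilde E,d,\mu)$. Thus $\operatorname{trdeg}(L/\mathbb K(R,\tilde E))\le2$.

The set $G_0=\{C:(C,\mathrm{Id})\in G\}$ is a normal algebraic subgroup of $G_E=\mathrm{SE}_3(\mathbb C)$. Its translations form the group fixing $\mathbb K(R,\tilde E)$. They are a rotation-invariant subspace of dimension at most two, and so they are trivial. By normality, $G_0$ then commutes with all translations. It therefore consists of translations and is trivial.

The second projection of $G$ is thus injective, while the first is surjective. Hence $\dim G=6$. By (G3), the Lie algebra of $G$ is the complexified graph of an automorphism of $\mathfrak{se}_3$.

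Every such automorphism is conjugation by a real similarity. Indeed, it preserves the radical $\mathbb R^3$. After conjugation by a rotation, it acts trivially on the quotient $\mathfrak{so}_3$, and hence as a scalar on $\mathbb R^3$. Conjugation by a scalar matrix removes this factor. What remains is a cocycle, which by Whitehead's lemma comes from a translation.

By connectedness, $G=\{(C,S^{-1}CS)\}$ for a real similarity $S$. Then $F=\tilde E^{-1}S^{-1}E$ is invariant under $G$, and (10) holds. By (L),

$$
F(t)z=Bz+r(t),
$$

where $B$ is a constant nonzero multiple of an orthogonal matrix and $r$ is polynomial.

*Step 3: The matrix $B$.*

Write $S(X\ell)=X\ell+Xf+h$ with $f,h\in\mathbb R^3$. The equation $\tilde x=\mu x$ becomes

$$
(\mu\,\mathrm{Id}-B)x=BR^\top(df+h)+r. \tag{11}
$$

The field $\mathbb K(R,d,x)$ contains $\mathbb K(E)$, whereas $\mathbb K(R,d)$ has transcendence degree at most four. So $x$ has transcendence degree at least two over $\mathbb K(R,d)$.

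If $\mu\,\mathrm{Id}-B$ were invertible, the coordinates of $x$ would lie in $\mathbb K(R,d,\mu)$, which is impossible. Hence $\mu$ is a constant eigenvalue of $B$. The same transcendence bound, applied to (11), gives $\operatorname{rank}(\mu\,\mathrm{Id}-B)\le1$. Thus $B/\mu$ is the identity or a reflection.

*Step 4: $f=h=0$.*

Choose orthonormal vectors $u_1,u_2$ fixed by $B/\mu$. Taking scalar products with (11) gives

$$
(Ru_i)\cdot(df+h)=\kappa_i\in\mathbb R[t],\qquad i=1,2. \tag{12}
$$

Eliminating $d$, we obtain

$$
f\cdot R(\kappa_2u_1-\kappa_1u_2)=(f\times h)\cdot R(u_1\times u_2).
$$

By genericity, this remains true when $R$ is replaced by any rotation. Composing that rotation on the right with the half-turn about $u_1\times u_2$ changes the sign of the left side only. So both sides vanish for all rotations.

If $f\ne0$, it follows that $\kappa_1=\kappa_2=0$ and that $h=\gamma f$ for a constant $\gamma$. By genericity $(Ru_1)\cdot f\not\equiv0$, so (12) gives $d=-\gamma$. This is a contradiction, and hence $f=0$. Now (12) says that $(Ru_1)\cdot h$ is polynomial, and genericity gives $h=0$.

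*Step 5: Conclusion.*

The similarity $S$ fixes $\mathbb R\ell$ pointwise, so it is an isometry. Then $F$ is an isometry and $\mu=1$. Equation (11) reduces to $(\mathrm{Id}-B)x=r$.

If $B=\mathrm{Id}$, then $F$ is the identity. If $B=\mathrm{Id}-2aa^\top$, then $r=2\rho a$ for a polynomial $\rho$, and $F$ is the reflection in $\{a\cdot z=\rho\}$.

In the latter case, return to the original depth on all of $I$. The vector

$$
\tilde x=Fx=x+2(\rho-a\cdot x)a
$$

is parallel to $x$. At each time, therefore, either $a\cdot x=\rho$ or $x$ is parallel to $a$. The second possibility implies $\det(\ell,w,Ra)=0$. By genericity this entire function has only isolated zeros. By continuity, $a\cdot x=\rho$ throughout $I$. ∎
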